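# Sharp mixing properties of nonstationary multivariate count processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivariate Poisson-INGARCH and GINAR processes whose covariates may have an arbitrarily strong trend. For independent covariates we prove absolute regularity (β-mixing) as soon as the spectral radius $\rho$ of the mean matrix is less than one, with coefficients of order $\kappa^n$ for every $\kappa>\sqrt\rho$. Serially dependent covariates are covered as well. The components of the INGARCH process may be linked by any copula for which the underlying waiting times have a nonsingular covariance matrix. This rests on a new total variation estimate for copula-based Poisson distributions. For the INGARCH model we show that neither the condition on $\rho$, nor the condition on the copula, nor the exponential rate can be improved.

*Mathematics Subject Classification:* Primary 60G10; secondary 60J05.

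*Keywords:* absolute regularity, copula, count processes, nonstationary processes, total variation.

## 1. Introduction

The stability of stationary multivariate count autoregressions is well understood. Latour (1997) treated multivariate INAR processes. Fokianos, Støve, Tjøstheim and Doukhan (2020) introduced Poisson autoregressions in which a copula acts on exponential waiting times. For the linear version of this model, with coefficient matrices $A$ and $B$, Debaly and Truquet (2019) identified $\rho(A+B)<1$ as the optimal stationarity condition. For mixing properties of stationary count processes see Neumann (2011) and, with dependent covariates, Truquet (2021).

Less is known when the covariates are explosive. Doukhan, Leucht and Neumann (2022, Corollary 3.2) proved absolute regularity of univariate INGARCH processes under $A+B<1$, at an unspecified exponential rate and allowing for time-varying coefficients. Leucht and Neumann (2025) considered a log-linear model.

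The work closest to ours is Debaly, Neumann and Truquet (2023), hereafter DNT. Their main result, Theorem 2.1, concerns multivariate INGARCH processes with conditionally independent components and independent covariates. It requires $\rho(\sqrt A+2\sqrt B)<1$, with entrywise square roots, and gives mixing coefficients $O(\kappa^n)$ for $\kappa>\rho(\sqrt A+2\sqrt B)$. Their Remark 3(ii) points out two limitations. The condition is stronger than $\rho(A+B)<1$, and the copula model could not be treated for lack of a total variation bound in terms of the square roots of the intensities.

We remove both limitations, under the same moment assumptions. We prove absolute regularity under $\rho(A+B)<1$ and determine the optimal exponential rate. We characterize the copulas for which the missing bound holds, and show that for every other copula an explosive process can fail to be mixing. The method also admits dependent covariates. For the GINAR model it replaces the condition $\rho(\sqrt B)<1/2$ of DNT by $\rho(B)<1$.

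Section 2 contains the models and the results, and Section 3 a short statistical application. The proofs are given in Section 4. They use auxiliary results on copula-based Poisson distributions, which are proved in Section 5.

## 2. Main results

### 2.1. Two models for multivariate count processes

Let $C$ be a $d$-dimensional copula. Let $W,W_1,W_2,\ldots$ be independent and distributed as $(-\ln U_1,\ldots,-\ln U_d)^T$ with $U\sim C$. Put
$$S_n=W_1+\cdots+W_n,\qquad N_j(u)=\max\{n\ge0: S_{n,j}\le u\},\qquad \Sigma_C=\operatorname{Cov}(W).$$
Each $N_j$ is a Poisson process with unit intensity. For $\lambda\in[0,\infty)^d$, let $\mathrm{Poi}_C(\lambda)$ be the law of $N(\lambda)=(N_1(\lambda_1),\ldots,N_d(\lambda_d))^T$. This is the construction of Fokianos et al. (2020). The independence copula gives independent components and $\Sigma_C=I_d$.

**1) Multivariate Poisson-INGARCH(1,1).** Let $A,B$ be non-negative $(d\times d)$-matrices and let $N^{(t)}$ be independent copies of $N$. For $t\in\mathbb N_0$,
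$$X_t=N^{(t)}(\lambda_t),\qquad \lambda_{t+1}=A\lambda_t+BX_t+Z_t, \tag{2.1}$$
where $\lambda_0$ and the $Z_t$ take values in $[0,\infty)^d$. Here we set $Y_t=\lambda_t$ and $M=A+B$.

**2) Multivariate GINAR(1).** Let $B$ have entries in $[0,1]$ and let $\xi^{ij}_{t,s}\sim\mathrm{Bin}(1,B_{ij})$ be independent. For $t\in\mathbb N_0$,
$$X_{t+1,i}=\sum_{j=1}^d\sum_{s=1}^{X_{t,j}}\xi_{t,s}^{ij}+Z_{t,i}, \tag{2.2}$$
where $X_0$ and the $Z_t$ take values in $\mathbb N_0^d$. Here we set $Y_t=X_t$ and $M=B$.

We call $Y_t$ the *state*, and $N^{(t)}$ or $(\xi_{t,s}^{ij})_{s,i,j}$ the *noise* at time $t$. The noise sequence is always assumed to be independent of $(Y_0,Z_0,Z_1,\ldots)$. The setting of DNT is the case where $Y_0,Z_0,Z_1,\ldots$ are independent.

We write $\rho=\rho(M)$ for the spectral radius and $\|M\|_1$ for the maximum column sum. Square roots, absolute values, maxima and minima of vectors are taken componentwise. The unit vectors are $e_j$, and $\mathbf 1=(1,\ldots,1)^T$. The letters $K$ and $c$ denote finite positive constants which may change from line to line.

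### 2.2. A general method for proving absolute regularity

For random elements $U,V$, let $\beta(U,V)=d_{TV}(P^{(U,V)},P^U\otimes P^V)$, where $d_{TV}(P,Q)=\sup_F|P(F)-Q(F)|$. Set
$$\beta^X(k,n)=\beta\big((X_t)_{t\le k},(X_t)_{t\ge k+n}\big),\qquad \beta^X(n)=\sup_{k\ge0}\beta^X(k,n).$$
The coefficients $\beta^{(X,Z)}\ge\beta^X$ of the joint process are defined in the same way. For the covariates we count the initial state as part of the past:
$$\beta^Z(n)=\sup_{k\ge 0}\beta\big((Y_0,Z_0,\ldots,Z_k),(Z_t)_{t\ge k+n}\big).$$

Let $Q^z_{x,n}$ be the law of $(X_t)_{t\ge n+d}$ when $Y_0=x$ and the covariates are replaced by a non-random sequence $z$. Fix $k,n\ge0$ and $m\ge1$, and put $\tau=k+m$ and $Z^\tau=(Z_{\tau+t})_{t\ge0}$. Then, for every non-random state $y$,
$$\beta^{(X,Z)}(k,m+n+d)\le\beta^Z(m)+2\,E\,d_{TV}\big(Q^{Z^\tau}_{Y_\tau,n},Q^{Z^\tau}_{y,n}\big). \tag{2.3}$$

To see this, let $U=(X_t,Z_t)_{t\le k}$ and $V=(X_t,Z_t)_{t\ge\tau+n+d}$. Let $V^*$ be the counterpart of $V$ obtained by resetting the state at time $\tau$ to $y$. Conditioning on $Y_0$, all covariates and the noise before $\tau$ shows that $d_{TV}(P^{(U,V)},P^{(U,V^*)})$ is at most the expectation in (2.3). The same bound then holds for $d_{TV}(P^V,P^{V^*})$.

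Moreover, $U$ is a function of $Y_0,Z_0,\ldots,Z_k$ and the noise up to time $k$, while $V^*$ is a function of $Z^\tau$ and the noise from time $\tau$ on. Hence $\beta(U,V^*)\le\beta^Z(m)$, and the triangle inequality gives (2.3).

### 2.3. Absolute regularity of multivariate count processes

We compare states by
$$\Delta(x,y)=\sum_{j=1}^d\delta(x_j,y_j),\qquad\delta(u,v)=\big|\sqrt{1+u}-\sqrt{1+v}\big|.$$
The metric $\delta$ is equivalent to the one used by Doukhan et al. (2022). The division of the argument into three phases also comes from that paper and from DNT.

**Phase 1.** The vector $\sqrt{Y_\tau}$ stays within bounded mean distance of a non-random vector.

**Phase 2.** Two copies of the process are run with the same noise. We do not look for a one-step contraction. The mean difference of the states is propagated by $M^n$, and an exponential bound shows that a state is rarely much smaller than its mean. Square roots are taken only once, after $n$ steps.

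**Phase 3.** Once the states are close, stepwise maximal coupling makes the counts agree forever with high probability. This is where a total variation estimate for $\mathrm{Poi}_C$ is needed.

We use the following condition.

**(A1)**

- (i) $\rho<1$.
- (ii) $E\sqrt{Y_{0,j}}<\infty$ for all $j$.
- (iii) $\sup_{t\ge0}E\big|\sqrt{Z_{t,j}}-E\sqrt{Z_{t,j}}\big|<\infty$ for all $j$.
- (iv) In model (2.1), $\Sigma_C$ is nonsingular.

**Remark 1.** Parts (ii) and (iii) are the moment conditions of DNT. Part (iii) holds for non-random, Poisson and binomial covariates of any size. Part (iv) says that $W$ is not concentrated on a hyperplane. It holds whenever $C$ has a nonzero absolutely continuous part. For $d=2$ it excludes only the comonotone copula.

**Theorem 2.1.** *Suppose that (2.1) or (2.2) holds and that (A1) is fulfilled. For every $\kappa>\sqrt\rho$ there is $K<\infty$ such that*
$$\beta^{(X,Z)}(m+n)\le\beta^Z(m)+K\kappa^n\qquad(m\ge1,\ n\ge0).$$
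*In particular, if $Y_0,Z_0,Z_1,\ldots$ are independent, then $\beta^X(n)=O(\kappa^n)$.*

**Remark 2.** By Remark 4 of DNT, $\sqrt{\rho(A+B)}\le\rho(\sqrt A+2\sqrt B)$. Hence Theorem 2.1 contains their Theorems 2.1 and 2.3. The gain can grow with the dimension. If $A=0$ and all entries of $B$ equal $b/d$, their condition is $b<1/(4d)$, while ours is $b<1$.

The next result supplies the estimate asked for in Remark 3(ii) of DNT. No smoothness of the copula is assumed.

**Theorem 2.2.** *If $\Sigma_C$ is nonsingular, there is $K_C<\infty$ such that, for all $\lambda,\lambda'\in[0,\infty)^d$,*
$$d_{TV}\big(\mathrm{Poi}_C(\lambda),\mathrm{Poi}_C(\lambda')\big)\le K_C\,\Delta(\lambda,\lambda')\le K_C\big\|\sqrt\lambda-\sqrt{\lambda'}\big\|_1 .$$
*If $\Sigma_C$ is singular, the left-hand side is not bounded by any multiple of $\|\sqrt\lambda-\sqrt{\lambda'}\|_1$.*

For independent components this follows from known univariate bounds; see Roos (2003).

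The mixing rate improves if first moments exist and the trend does not collapse.

**(A2)**

- (i) $Y_0,Z_0,Z_1,\ldots$ are independent and $E\|Y_0\|_1<\infty$.
- (ii) There are non-random $z_t\in[0,\infty)^d$ and $K<\infty$ such that, for all $j$ and $s\le t$,
$$E|Z_{t,j}-z_{t,j}|\le K\sqrt{1+z_{t,j}},\qquad 1+z_{s,j}\le K(1+z_{t,j}).$$

This covers covariates with bounded means, and also Poisson covariates with arbitrary non-decreasing intensities.

**Theorem 2.3.** *Suppose that (2.1) or (2.2) holds and that (A1) and (A2) are fulfilled. Then $\beta^{(X,Z)}(n)=O(\kappa^n)$ for every $\kappa>\rho$.*

DNT obtained this rate for covariates with bounded means, where no condition on the copula is needed. Our last theorem shows that (A1)(i), (A1)(iv) and both rates are sharp.

**Theorem 2.4.** *Consider model (2.1) with independent $\lambda_0,Z_0,Z_1,\ldots$.*

*(i) For any copula and any $A,B$ with $\rho\ge1$, there are $\lambda_0$ and i.i.d. covariates satisfying (A1)(ii),(iii) such that $\inf_n\beta^X(n)>0$.*

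*(ii) For any copula, any $A,B$ with $0<\rho<1$ and $p\in\{1/2,1\}$, there is $\lambda_0$ with $E\|\lambda_0\|_1^p<\infty$ such that, with $Z_t\equiv0$, we have $\beta^X(n)\ge c\,\rho^{pn}n^{-2}$ for all large $n$.*

*(iii) Let $\Sigma_C$ be singular, $A=aI_d$, $B=bI_d$ and $0<a+b<1$. Then there are $\lambda_0$ and covariates satisfying (A1)(ii),(iii) and (A2) such that $\beta^X(n)\ge1/4$ for all $n$.*

**Remark 3.** The upper bounds extend to models of higher order, $\lambda_t=\sum_{l=1}^q(A_l\lambda_{t-l}+B_lX_{t-l})+Z_{t-1}$. Write $\lambda_t=\lambda_t^{(1)}$, where
$$\lambda_t^{(l)}=A_l\lambda_{t-1}+B_lX_{t-1}+\lambda_{t-1}^{(l+1)}+\mathbb 1(l=1)Z_{t-1},\qquad\lambda_t^{(q+1)}=0.$$
Attach independent Poisson processes to the new coordinates. This gives a model (2.1) in dimension $dq$, and (A1)(iv) is preserved. An eigenvalue $\zeta\ne0$ of its mean matrix makes $1$ an eigenvalue of $\sum_l\zeta^{-l}(A_l+B_l)$. Hence (A1)(i) holds if $\rho\big(\sum_l(A_l+B_l)\big)<1$.

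## 3. An application in statistics

Suppose that one-step forecasts are assessed by losses $L_t=f_t(X_{t-1},Z_{t-1},X_t)\in[0,1]$, where the $f_t$ are non-random and measurable. For instance, $L_t$ may indicate that $X_t$ falls outside a prediction region. The average risk can then be estimated at the usual rate, whatever the size of the trend.

**Proposition 3.1.** *Under the assumptions of Theorem 2.1, if $\sum_m\beta^Z(m)<\infty$, then $\operatorname{var}\big(n^{-1}\sum_{t=1}^nL_t\big)=O(n^{-1})$, uniformly in the functions $f_t$.*

*Proof.* For $t\ge s+2$ we have $|\operatorname{cov}(L_s,L_t)|\le\beta^{(X,Z)}(t-s-1)$. By Theorem 2.1 with $\kappa<1$, the coefficients $\beta^{(X,Z)}(n)\le\beta^Z(\lceil n/2\rceil)+K\kappa^{\lfloor n/2\rfloor}$ are summable. ∎

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.1

In both models $Y_{t+1}=G_t(Y_t)+Z_t$. The $G_t$ are i.i.d. random maps which preserve the componentwise order and satisfy $EG_t(x)=Mx$. With $c_0=1+d\|B\|_1$ we have, for $\theta\in[0,\infty)^d$,
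$$\begin{aligned}\operatorname{var}\big(\theta\cdot G_t(x)\big)&\le c_0\|\theta\|_\infty\,\theta\cdot Mx,\\ \ln Ee^{-\theta\cdot G_t(x)}&\le-(1-c_0\|\theta\|_\infty)\,\theta\cdot Mx.\end{aligned}\tag{4.1}$$

For (2.1), put $v=B^T\theta$, so that $\|v\|_\infty\le\|B\|_1\|\theta\|_\infty$. Then $\operatorname{var}(v\cdot N(x))\le d\sum_jv_j^2x_j$. Hölder's inequality, used as in Debaly and Truquet (2019), gives
$$\ln Ee^{-v\cdot N(x)}\le-\frac1d\sum_jx_j(1-e^{-dv_j})\le-v\cdot x+d\sum_jv_j^2x_j.$$
For (2.2), the two left-hand sides of (4.1) are at most $\sum_{i,j}\theta_i^2B_{ij}x_j$ and $-\sum_{i,j}(1-e^{-\theta_i})B_{ij}x_j$, respectively. This proves (4.1).

In the next three lemmas (A1)(i),(iv) are assumed, and the covariates are a non-random sequence $z$. We write $Y_n(x)$ for the state started at $x$. Its mean is
$$m_n(x)=M^nx+\sum_{s<n}M^{n-1-s}z_s.$$
The constants do not depend on $n$, on $z$ or on the initial states.

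**Lemma 4.1.** *For all $i$,*
$$\operatorname{var}\big(Y_{n,i}(x)\big)\le K\,m_{n,i}(x),\qquad P\big(Y_{n,i}(x)<m_{n,i}(x)/2\big)\le e^{-c\,m_{n,i}(x)}.$$

*Proof.* We drop $x$ from the notation and put $\sigma=\sum_{r\ge0}\|M^r\|_1<\infty$. The difference $Y_n-m_n=\sum_{t<n}M^{n-1-t}(G_t(Y_t)-MY_t)$ is a sum of martingale differences. By (4.1) and $M^{n-t}m_t\le m_n$,
$$\operatorname{var}(Y_{n,i})\le c_0\sum_{t<n}\|M^{n-1-t}\|_1(M^{n-t}m_t)_i\le c_0\sigma\, m_{n,i}.$$

Let $\gamma=1/(4c_0\sigma)$, $\theta_0=\gamma e_i$ and $\theta_{r+1}=(1-c_0\|\theta_r\|_\infty)M^T\theta_r$. By induction, $\theta_r=\gamma\pi_r(M^T)^re_i$ with
$$1\ge\pi_r\ge1-c_0\gamma\sum_{s<r}\|M^s\|_1\ge3/4.$$
By (4.1), for $r<n$,
$$Ee^{-\theta_r\cdot Y_{n-r}}\le e^{-\theta_r\cdot z_{n-r-1}}\,Ee^{-\theta_{r+1}\cdot Y_{n-r-1}}.$$
Iteration yields $Ee^{-\gamma Y_{n,i}}\le e^{-3\gamma m_{n,i}/4}$. Markov's inequality gives the second claim with $c=\gamma/4$. ∎

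**Lemma 4.2.** $d_{TV}(Q^z_{x,0},Q^z_{y,0})\le K\Delta(x,y)$.

*Proof.* In model (2.1), let $O_t=X_t$. In model (2.2), let $O_t$ be the array of those inner sums in (2.2) for which $B_{ij}<1$, and define $A_{ij}=\mathbb 1(B_{ij}=1)$. In both cases $0\le A\le M$, so $\rho(A)<1$. Also, $Y_{t+1}-AY_t$ is a non-negative function of $O_t$ and $z_t$.

The conditional law of $O_t$ is a Lipschitz function of $Y_t$ with respect to $d_{TV}$ and $\Delta$. For (2.1) this is Theorem 2.2, which is proved independently below. For (2.2) it follows from
$$d_{TV}\big(\mathrm{Bin}(l,p),\mathrm{Bin}(l+1,p)\big)=p\max_s\mathrm{Bin}(l,p)(\{s\})\le K_p/\sqrt{1+l}\qquad(0<p<1),$$
where the equality holds by unimodality.

If the processes started at $x$ and $y$ have the same values of $O_0,\ldots,O_{t-1}$, their states are $A^tx+v$ and $A^ty+v$ for some $v\ge0$. Put $a_{ij}=(A^t)_{ij}$. Since $1+au\ge(1\wedge a)(1+u)$ for $a,u\ge0$,
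$$\begin{aligned}\Delta(A^tx+v,A^ty+v)&\le\sum_{i,j}\frac{a_{ij}|x_j-y_j|}{\sqrt{1+a_{ij}x_j}+\sqrt{1+a_{ij}y_j}}\\&\le\sum_{i,j}(a_{ij}\vee\sqrt{a_{ij}})\,\delta(x_j,y_j)\le K\|A^t\|_1^{1/2}\Delta(x,y).\end{aligned}$$
The last bound is summable in $t$. Under stepwise maximal coupling, the two sequences $(O_t)$ therefore coincide except with probability at most $K\Delta(x,y)$.

This settles (2.1). In (2.2), $A$ is an integer matrix whose powers tend to zero, so $A^d=0$. If the sequences $(O_t)$ coincide, then so do the counts from time $d$ on. ∎

**Lemma 4.3.** *For every $\alpha\in(0,1)$,*
$$d_{TV}(Q^z_{x,n},Q^z_{y,n})\le K_\alpha H_n(x,y,z)^\alpha,\qquad H_n(x,y,z):=\sum_{i=1}^d\frac{(M^n|x-y|)_i}{\sqrt{1+m_{n,i}(x\vee y)}}.$$

*Proof.* Use the same maps $G_t$ for all initial states. By the Markov property and Lemma 4.2, the distance is at most
$$K\sum_iE\big[1\wedge\delta(Y_{n,i}(x),Y_{n,i}(y))\big].$$
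Fix $i$, and put $Y^+=Y_{n,i}(x\vee y)$, $m^+=EY^+$ and $D=Y^+-Y_{n,i}(x\wedge y)$. Then $D\ge0$ and $ED=(M^n|x-y|)_i$, so $h=ED/\sqrt{1+m^+}$ is the $i$th term of $H_n$.

By monotonicity, $\delta(Y_{n,i}(x),Y_{n,i}(y))\le D/\sqrt{1+Y^+}$. Split according to whether $Y^+\ge m^+/2$. By Lemma 4.1, the $i$th expectation is at most
$$\sqrt2\,h+\min\{ED,e^{-cm^+}\}\le\sqrt2\,h+(ED)^\alpha e^{-c(1-\alpha)m^+}\le\sqrt2\,h+K_\alpha h^\alpha.$$
It is also at most one, and hence bounded by a multiple of $h^\alpha$. ∎

*Proof of Theorem 2.1.* By (2.3), Lemma 4.3 and Jensen's inequality,
$$\beta^{(X,Z)}(k,m+n+d)\le\beta^Z(m)+2K_\alpha\big(EH_n(Y_\tau,y,Z^\tau)\big)^\alpha. \tag{4.2}$$
Since $m_{n,i}(x\vee y)\ge(M^n)_{ij}(x_j\vee y_j)$ for every $j$,
$$H_n(x,y,z)\le2\sum_{i,j}\sqrt{(M^n)_{ij}}\,\big|\sqrt{x_j}-\sqrt{y_j}\big|\le2d\,\|M^n\|_1^{1/2}\|\sqrt x-\sqrt y\|_1. \tag{4.3}$$
Let $z_{t,j}=(E\sqrt{Z_{t,j}})^2$, and define
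$$\bar m_\tau=M^\tau Y_0+\sum_{s<\tau}M^{\tau-1-s}Z_s,\qquad\mu_\tau=\sum_{s<\tau}M^{\tau-1-s}z_s,\qquad y_i=\lceil\mu_{\tau,i}\rceil. \tag{4.4}$$

Apply Lemma 4.1 conditionally on $Y_0$ and the covariates. Together with $|\sqrt u-\sqrt v|\le|u-v|/\sqrt v$, it gives $E|\sqrt{Y_{\tau,i}}-\sqrt{\bar m_{\tau,i}}|\le K$. (If $\bar m_{\tau,i}=0$, then $Y_{\tau,i}=0$ a.s.) The inequality $|\sqrt{\sum u_l}-\sqrt{\sum v_l}|\le\sum|\sqrt{u_l}-\sqrt{v_l}|$ and (A1) give
$$E\big|\sqrt{\bar m_{\tau,i}}-\sqrt{\mu_{\tau,i}}\big|\le\|M^\tau\|_1^{1/2}E\|\sqrt{Y_0}\|_1+\sum_{s<\tau}\|M^{\tau-1-s}\|_1^{1/2}E\|\sqrt{Z_s}-\sqrt{z_s}\|_1\le K.$$
Thus $E\|\sqrt{Y_\tau}-\sqrt y\|_1$ is bounded uniformly in $\tau$. By (4.3), the last term of (4.2) is at most $K\|M^n\|_1^{\alpha/2}$.

Choose $\alpha$ with $\rho^{\alpha/2}<\kappa$ and apply Gelfand's formula. The shift by $d$ affects only the constant. If $Y_0,Z_0,Z_1,\ldots$ are independent, then $\beta^Z(1)=0$. ∎

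### 4.2. Proof of Theorem 2.2

Let $\Sigma_C$ be nonsingular. For $r\in\{1,\ldots,d\}$ and $0<h\le1$, put $D=d_{TV}(\mathrm{Poi}_C(\lambda),\mathrm{Poi}_C(\lambda+he_r))$. It suffices to prove
$$D\le Kh/\sqrt{1+\lambda_r}. \tag{4.5}$$
Indeed, $h/\sqrt{1+\lambda_r}\le3\delta(\lambda_r,\lambda_r+h)$, and we can pass from $\lambda$ to $\lambda'$ one coordinate at a time, in monotone steps of length at most one.

*Step 1: if $\min_j\lambda_j\ge L\ge128d^2$, then $D\le Kh/\sqrt L$.*

We use the local estimate of Lemma 5.3 and its notation $p_\lambda$, $w_\lambda$, $g$. For $u\ge0$ and $n\ge1$ we have $|u-n|/\sqrt n\ge|\sqrt n-\sqrt u|$ and $n^{-1/2}\le2(\sqrt n-\sqrt{n-1})$. Hence
$$\sum_{n\ge1}n^{-1/2}e^{-|u-n|/\sqrt n}\le2e\int_{\mathbb R}e^{-|s-\sqrt u|}\,ds=4e.$$
Let $\mathcal X=\{x\in\mathbb N_0^d:\min_jx_j\ge L/2\}$. It follows that $\sum_{x\in\mathcal X}w_\lambda(x)\le K$. For $j\ne l$, bound the $j$th factor of $w_\lambda$ by $\sqrt{2/L}$ and sum over $x_j$ first. This gives
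$$\sum_{x\in\mathcal X}w_\lambda(x)e^{-c|x_j-x_l|}\le K/\sqrt L.$$
On $\mathcal X$ we have $e^{-cg(x)}\le e^{-cL/2}+\sum_{j\ne l}e^{-c|x_j-x_l|}$. Lemma 5.3 now yields
$$\sum_{x\in\mathcal X}|p_{\lambda+he_r}(x)-p_\lambda(x)|\le Kh/\sqrt L.$$

Since $N(\lambda)\le N(\lambda+he_r)$, the corresponding sum over $x\notin\mathcal X$ is at most $2P(F,\ N_r(\lambda_r+h)\ne N_r(\lambda_r))$, where $F=\{N(\lambda)\notin\mathcal X\}$. With $n=\lceil L/2\rceil$ we have $F=\bigcup_j\{S_{n,j}>\lambda_j\}$. Chebyshev's inequality for the $N_j(\lambda_j)$ gives $P(F)\le4d/L$. By Lemma 5.1 this sum is at most $16dh/L$, which completes Step 1.

*Step 2: general $\lambda$.*

Let $\ell=\lfloor\lambda_r/(d+1)\rfloor$. Since always $D\le h$, we may assume $\ell\ge512d^2$. The $d$ open intervals of length $\ell$ centred at $\ell,2\ell,\ldots,d\ell$ are disjoint and do not contain $\lambda_r$. So one of them, with centre $n$ say, contains no $\lambda_j$. Put
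$$J=\{j:\lambda_j>n\},\qquad F=\{\|S_n-n\mathbf 1\|_\infty>\ell/4\}.$$
Then $r\in J$, $\{S_{n,r}>\lambda_r\}\subseteq F$ and $P(F)\le16d^2/\ell$.

Condition on $W_1,\ldots,W_n$. On $F^c$, the counts $N_j(\lambda_j)$ with $j\notin J$ are already determined. The vector $(N_j(\lambda_j)-n)_{j\in J}$ has a copula-based Poisson law with intensities $\lambda_j-S_{n,j}\ge\ell/4$. The covariance matrix of its waiting times is a principal submatrix of $\Sigma_C$, and hence nonsingular.

Apply Step 1 on $F^c$ and Lemma 5.1 on $F$. As there are only finitely many sets $J$,
$$D\le Kh/\sqrt\ell+32d^2h/\ell.$$
This proves (4.5).

*The singular case.* Take $v$ as in Lemma 5.4. Let $\lambda=L\mathbf 1$ and $\lambda'=\lambda+s\sqrt L\,e_1$ with $s>0$. As $L\to\infty$, that lemma gives
$$v\cdot(N(\lambda)-\lambda)/\sqrt L\to0,\qquad v\cdot(N(\lambda')-\lambda)/\sqrt L\to s$$
in probability. So the total variation distance tends to one, while $\|\sqrt\lambda-\sqrt{\lambda'}\|_1\to s/2$. Since $s$ is arbitrary, the claim follows. ∎

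### 4.3. Proof of Theorem 2.3

We use (4.2) with $m=1$, so that $\tau=k+1$, and (4.4) with the sequence $z_t$ from (A2). Write $j\to i$ if $(M^r)_{ij}>0$ for some $r\ge0$. One can then take $r<d$. Put
$$\ell_i=1+\max_{j\to i}z_{k,j}.$$
Note that $j\to i$ implies $\ell_j\le\ell_i$.

By (A2) and $\sum_r\|M^r\|_1<\infty$, we have $E\bar m_{\tau,j}\le K\ell_j$ and $E|\bar m_{\tau,j}-\mu_{\tau,j}|\le K\sqrt{\ell_j}$. Lemma 4.1 gives $E(Y_{\tau,j}-\bar m_{\tau,j})^2\le K\ell_j$. Therefore
$$E|Y_{\tau,j}-y_j|\le K\sqrt{\ell_j}.$$

Let $n\ge d$ and fix $i$. Choose $l$ and $r<d$ with $\ell_i=1+z_{k,l}$ and $(M^r)_{il}>0$, and put $t=\tau+n-1-r\ge\tau$. The $i$th denominator in $H_n(Y_\tau,y,Z^\tau)$ is at least $c\sqrt{1+Z_{t,l}}$. The variable $Z_{t,l}$ is independent of $Y_\tau$, and
$$E\frac1{\sqrt{1+Z_{t,l}}}\le\frac1{\sqrt{1+z_{t,l}}}+\frac{E|Z_{t,l}-z_{t,l}|}{1+z_{t,l}}\le\frac K{\sqrt{\ell_i}}.$$
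Consequently, uniformly in $k$,
$$EH_n(Y_\tau,y,Z^\tau)\le K\sum_{i,j}(M^n)_{ij}\sqrt{\ell_j/\ell_i}\le K\|M^n\|_1.$$
It remains to choose $\alpha$ in (4.2) with $\rho^\alpha<\kappa$. ∎

### 4.4. Proof of Theorem 2.4

We use that $\beta(U,V)\ge P(F\cap F')-P(F)P(F')$ for $F\in\sigma(U)$ and $F'\in\sigma(V)$.

For (i) and (ii), the Perron–Frobenius theorem provides $w\ge0$ with $M^Tw=\rho w$ and, after relabelling, $w_1=\|w\|_\infty=1$. Take $\lambda_0=\xi e_1$ and $Z_t=\zeta_te_1$, and put
$$V_t=w\cdot X_t,\qquad\nu_t=\rho^t\xi+\sum_{s<t}\rho^{t-1-s}\zeta_s.$$
Given $(\xi,\zeta)$, both $V_t$ and $w\cdot\lambda_t$ have mean $\nu_t$, and
$$V_t-\nu_t=w\cdot(X_t-\lambda_t)+\sum_{s<t}\rho^{t-1-s}(B^Tw)\cdot(X_s-\lambda_s).$$
The summands are martingale differences and $0\le B^Tw\le\rho w$. Hence
$$\operatorname{var}(V_t\mid\xi,\zeta)\le d\sum_{s\le t}\rho^{2(t-s)}\nu_s. \tag{4.6}$$

(i) If $\rho>1$, let $\zeta_t=0$ and let $\xi$ be uniform on $\{0,L\}$. By (4.6), $P(V_t=0\mid\xi=L)\le d\rho/((\rho-1)L)$, which is at most $1/10$ for large $L$. On $\{\xi=0\}$ all $V_t$ vanish. The events $\{V_0>0\}$ and $\{V_n>0\}$ give $\beta^X(n)\ge2/5-1/4$.

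If $\rho=1$, let $\xi=0$ and let the $\zeta_t$ be i.i.d. positive strictly stable with index $2/3$. Then $E\sqrt{\zeta_0}<\infty$, and $\nu_t$ has the law of $t^{3/2}\zeta_0$. The bound (4.6) is at most $d(t+1)\nu_t$, so $V_t/\nu_t\to1$ in probability. For fixed $n$, the pair $k^{-3/2}(V_k,V_{k+n})$ thus converges in law to $(\zeta_0,\zeta_0)$. Comparing both coordinates with the median of $\zeta_0$ gives $\beta^X(n)\ge1/4$.

(ii) Let $\zeta_t=0$ and $L=16d/(1-\rho)$. Let $P(\xi=L\rho^{-l})=c_1\rho^{pl}l^{-2}$ for $l\ge1$, where $c_1$ is the normalizing constant. Then $E\xi^p<\infty$, and (4.6) is at most $d\nu_t/(1-\rho)$. Consider
$$F=\{V_0\ge L\rho^{-n}/2\},\qquad F'=\{V_n\ge L/2\}.$$
Given $\xi=L\rho^{-n}$, each event has probability at least $3/4$, by Chebyshev's inequality. So $P(F\cap F')\ge c_1\rho^{pn}/(2n^2)$.

On the other hand, $EV_t^p\le\rho^{pt}E\xi^p$ by Jensen's inequality. Markov's inequality gives $P(F)P(F')\le K\rho^{2pn}$, and the claim follows.

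(iii) Here $\rho=a+b$. Take $v$ as in Lemma 5.4, $\lambda_0=0$ and
$$Z_t=t\mathbf 1+\mathbb 1(t\in\{2,4,8,\ldots\})\,\zeta_t\sqrt t\,e_1,$$
with independent $\zeta_t\sim\mathrm{Bin}(1,1/2)$. Then (A1)(ii),(iii) hold, and so does (A2) with $z_t=t\mathbf 1$.

In the notation (4.4), $\mu_t$ is a multiple of $\mathbf 1$ of exact order $t$, and Lemma 4.1 gives $\lambda_t=\mu_t+O_P(\sqrt t)$. (The proof of Lemma 4.1 does not use (A1)(iv).) By Lemma 5.4, $\epsilon_t:=v\cdot(X_t-\lambda_t)=o_P(\sqrt t)$. Since $E\epsilon_t^2=O(t)$, also $E|\epsilon_t|=o(\sqrt t)$. Hence
$$v\cdot(X_t-\bar m_t)=\epsilon_t+b\sum_{s<t}\rho^{t-1-s}\epsilon_s=o_P(\sqrt t).$$

Let $k\to\infty$ through the powers of two. For fixed $q\ge1$ we have $\bar m_{k+q}=\mu_{k+q}+\rho^{q-1}\zeta_k\sqrt k\,e_1+o(1)$. Therefore
$$\frac{v\cdot(X_{k+q}-\mu_{k+q})}{\rho^{q-1}\sqrt k}=\zeta_k+o_P(1).$$
Consider the events that the left-hand side exceeds $1/2$, for $q=1$ and $q=n+1$. Each differs from $\{\zeta_k=1\}$ by an event of vanishing probability. This gives $\beta^X(n)\ge1/4$. ∎

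## 5. A few auxiliary results

This section concerns the counting processes $N_j$ of Section 2.1. Constants may depend on $C$. Lemmas 5.2 and 5.3 use exponential tilting and Fourier inversion, the classical tools of local limit theory. The difficulty is that $W$ need not have a density, so only its marginals provide smoothness.

**Lemma 5.1.** *Let $u,h\ge0$, and let $F\in\sigma(W_1,\ldots,W_n)$ contain $\{S_{n,r}>u\}$. Then*
$$P\big(F,\ N_r(u+h)\ne N_r(u)\big)\le2hP(F).$$

*Proof.* On $\{S_{n,r}\le u\}$, the increment $N_r(u+h)-N_r(u)$ is $\mathrm{Poi}(h)$ conditionally on $W_1,\ldots,W_n$. The complementary event $\{N_r(u)<n\}\subseteq F$ is independent of this increment. Each part contributes at most $hP(F)$. ∎

Put $\eta=1/(8d)$. By convexity, $Ee^{t\|W\|_1}\le(1-td)^{-1}$ for $0\le t<8\eta$. So $\Phi(z)=Ee^{z\cdot W}$ is holomorphic on $\{z\in\mathbb C^d:\|\operatorname{Re}z\|_\infty<8\eta\}$.

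**Lemma 5.2.** *Let $\Sigma_C$ be nonsingular. There are $\varepsilon>0$ and a continuous function $u:\mathbb R^d\to[0,1]$ with $u(0)=0$ such that the following hold.*

*(a) For $\|a\|_\infty\le\eta$ and $\theta\in\mathbb R^d$,*
$$|\Phi(a+\mathrm i\theta)|\le\Phi(a)e^{-u(\theta)},\qquad e^{-1}\le\Phi(a)\le e^{a\cdot\mathbf 1+K\|a\|_2^2}.$$

*(b) We have $u(\theta-\theta')\le2u(\theta)+2u(\theta')$. Moreover, $u(\theta)\ge c\|\theta\|_2^2$ if $\|\theta\|_\infty\le\varepsilon$, and $u(te_j)\ge c$ if $|t|\ge\varepsilon/2$.*

*(c) For $k\in\mathbb Z^d$, let $I_k=\varepsilon k+[-\varepsilon/2,\varepsilon/2]^d$ and*
$$b(k)=\sup\{|\Phi(a+\mathrm i\theta)|^2:\|a\|_\infty\le\eta,\ \theta\in I_k\}.$$
*For each $j$, $\sum_{k_j\in\mathbb Z}b(k)\le K$, uniformly in the other coordinates of $k$.*

*Proof.* Define
$$u(\theta)=\tfrac18E\big[e^{-\|W_1+W_2\|_1}\big(1-\cos(\theta\cdot(W_1-W_2))\big)\big].$$

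(a) Since $\Phi(a)\le2$,
$$\Phi(a)^2-|\Phi(a+\mathrm i\theta)|^2=E\big[e^{a\cdot(W_1+W_2)}\big(1-\cos(\theta\cdot(W_1-W_2))\big)\big]\ge8u(\theta)\ge2u(\theta)\Phi(a)^2.$$
This gives the first bound. The others follow from Jensen's inequality and a Taylor expansion of $\ln\Phi$.

(b) The first inequality follows from $1-\cos s=|1-e^{\mathrm is}|^2/2$. The function $u$ is twice continuously differentiable, with zero gradient at the origin. Its Hessian there is positive definite, because $\theta\cdot(W_1-W_2)$ is not a.s. zero for $\theta\ne0$. This gives the second inequality.

Finally, $W_{1,j}-W_{2,j}$ has a density. So $u(te_j)>0$ for $t\ne0$, and by the Riemann–Lebesgue lemma $u(te_j)$ has a positive limit as $|t|\to\infty$.

(c) Let $\|a\|_\infty\le2\eta$. As a function of $\theta_j$, $\Phi(a+\mathrm i\theta)$ is the Fourier transform of
$$s\mapsto\mathbb 1(s>0)\,e^{-s}\,E\Big(e^{a\cdot W_1+\mathrm i\sum_{l\ne j}\theta_lW_{1,l}}\ \Big|\ W_{1,j}=s\Big).$$
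Plancherel's identity and Jensen's inequality give
$$\int_{\mathbb R}|\Phi(a+\mathrm i\theta)|^2\,d\theta_j\le2\pi Ee^{2a\cdot W}\le4\pi. \tag{5.1}$$
By the mean value inequality for holomorphic functions on polydiscs of radius $\eta$,
$$b(k)\le K\int_{\|a\|_\infty\le2\eta}\int_{\|\theta-\varepsilon k\|_\infty\le\varepsilon/2+\eta}|\Phi(a+\mathrm i\theta)|^2\,d\theta\,da.$$
As $k_j$ varies, the ranges of $\theta_j$ have bounded overlap, and the other variables stay in a set of fixed volume. Summing and using (5.1) proves (c). ∎

For $x\in\mathbb N_0^d$, write $p_\lambda(x)=P(N(\lambda)=x)$. If all $x_j\ge1$, put
$$w_\lambda(x)=\prod_{j=1}^dx_j^{-1/2}e^{-|\lambda_j-x_j|/\sqrt{x_j}},$$
and let $g(x)$ be the smallest of the numbers $x_j$ and $|x_j-x_l|$, $j\ne l$.

**Lemma 5.3.** *Let $\Sigma_C$ be nonsingular. If $\min_jx_j\ge64d^2$ and $0<h\le1$, then, for all $\lambda$ and $r$,*
$$|p_{\lambda+he_r}(x)-p_\lambda(x)|\le Kh\,w_\lambda(x)\big(x_r^{-1/2}+e^{-cg(x)}\big).$$

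*Proof.* Relabel the coordinates so that $x_1\le\cdots\le x_d$. We have
$$p_\lambda(x)=P(S_{x_j,j}\le\lambda_j<S_{x_j+1,j}\text{ for all }j).$$
The right-hand side is a continuous function of $\lambda\in\mathbb R^d$.

*Step 1: separating the boundary terms.* Let $J=\{x_1+1,\ldots,x_d+1\}$, and define
$$T_j=\sum_{l\le x_j,\ l\notin J}W_{l,j},\qquad R_j=S_{x_j,j}-T_j,\qquad R_j'=S_{x_j+1,j}-T_j,\qquad\Gamma=\sum_{l\in J}\|W_l\|_1.$$
Then $(R,R',\Gamma)$ is a function of $(W_l)_{l\in J}$ and is independent of $T$. We have $0\le R_j\le R_j'$, $\sum_jR_j'\le\Gamma$ and $Ee^{4\eta\Gamma}\le2^d$.

Let $P_j$ be the projection which sets the first $j-1$ coordinates to zero. Put $g_1=x_1$ and $g_j=(x_j-x_{j-1}-1)^+$ for $j\ge2$. Grouping the indices $l$ according to the coordinates of $T$ to which they contribute gives
$$\Psi(z):=Ee^{z\cdot T}=\prod_{j=1}^d\Phi(P_jz)^{g_j}.$$
The numbers $n_j=g_1+\cdots+g_j$ satisfy $x_j-d\le n_j\le x_j$.

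*Step 2: bounds for $\Psi$.* Put $a_j=\operatorname{sign}(\lambda_j-x_j)/\sqrt{x_j}$, so that $\|a\|_\infty\le\eta$. Write
$$z=a+\mathrm i\theta,\qquad\pi_x=\prod_jx_j^{-1/2},\qquad U(\theta)=\sum_jg_j\,u(P_j\theta).$$
Then $w_\lambda(x)=\pi_xe^{-a\cdot(\lambda-x)}$. By Lemma 5.2(a),
$$\Psi(a)\le\exp\Big(\sum_jn_ja_j+K\sum_jn_ja_j^2\Big)\le Ke^{a\cdot x}.$$
Let $\mathcal J\subseteq\{j:g_j\ge2\}$. Keep two factors $\Phi(P_jz)$ for each $j\in\mathcal J$, and apply Lemma 5.2(a) to all others. Since $u\le1$ and $\Phi(P_ja)\ge e^{-1}$, we obtain
$$|\Psi(z)|\le Ke^{a\cdot x}e^{-U(\theta)}\prod_{j\in\mathcal J}b(P_jk)\qquad(\theta\in I_k). \tag{5.2}$$
By Lemma 5.2(b) and $n_j\ge x_j/2$,
$$U(\theta)\ge c\sum_jx_j\theta_j^2\qquad(\|\theta\|_\infty\le\varepsilon). \tag{5.3}$$

Let $\theta^*$ minimize $U$ on $I_k$. For $\theta\in I_k$ we have $U(\theta-\theta^*)\le4U(\theta)$ and $\|\theta-\theta^*\|_\infty\le\varepsilon$. So (5.3) implies
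$$\int_{I_k}e^{-U(\theta)/2}\,d\theta\le K\pi_x\qquad\text{for all }k\in\mathbb Z^d. \tag{5.4}$$

If $\theta\notin I_0$, then $|\theta_j|>\varepsilon/2$ for some $j$. Since $\theta_je_j=P_j\theta-P_{j+1}\theta$, where $P_{d+1}=0$, Lemma 5.2(b) gives $\sum_lu(P_l\theta)\ge c$. Hence
$$U(\theta)\ge c\,(g(x)-1)\qquad(\theta\notin I_0). \tag{5.5}$$

*Step 3: the case $g(x)\ge3$.* Now all $g_j\ge2$, and we take $\mathcal J=\{1,\ldots,d\}$. Summing over $k_1$, then $k_2$, and so on, Lemma 5.2(c) gives
$$\sum_{k\in\mathbb Z^d}\prod_{j=1}^db(P_jk)\le K. \tag{5.6}$$
In particular, $\Psi(a+\mathrm i\theta)$ is integrable in $\theta$. By Fubini's theorem,
$$\int_{\mathbb R^d}e^{z\cdot y}p_y(x)\,dy=\Psi(z)\Lambda(z),\qquad\Lambda(z)=E\prod_j\int_{R_j}^{R_j'}e^{z_js}\,ds.$$
Both $|\Lambda(z)|$ and $|z_r\Lambda(z)|$ are at most $2E[(1+\Gamma)^de^{\eta\Gamma}]\le K$. Fourier inversion yields
$$p_{\lambda+he_r}(x)-p_\lambda(x)=(2\pi)^{-d}\int_{\mathbb R^d}e^{-z\cdot\lambda}(e^{-hz_r}-1)\Psi(z)\Lambda(z)\,d\theta.$$
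As $|e^{-hz_r}-1|\le Kh|z_r|$, we get
$$|p_{\lambda+he_r}(x)-p_\lambda(x)|\le Kh\,e^{-a\cdot\lambda}\int_{\mathbb R^d}(1\wedge|z_r|)\,|\Psi(z)|\,d\theta.$$

On $I_0$ we use $|z_r|\le x_r^{-1/2}+|\theta_r|$, (5.2) and (5.3). That part of the integral is at most $Ke^{a\cdot x}\pi_xx_r^{-1/2}$. Outside $I_0$, (5.5) gives $e^{-U}\le Ke^{-cg(x)}e^{-U/2}$. By (5.2), (5.4) and (5.6), the remaining part is at most $Ke^{a\cdot x}\pi_xe^{-cg(x)}$. This proves the claim when $g(x)\ge3$.

*Step 4: the case $g(x)\le2$.* Here it suffices to prove the bound $Khw_\lambda(x)$. The symmetric difference of $\{N(\lambda)=x\}$ and $\{N(\lambda+he_r)=x\}$ is contained in the union of the two events
$$F_l=\{S_{l,r}\in(\lambda_r,\lambda_r+h],\ N_j(\lambda_j)=x_j\text{ for }j\ne r\},\qquad l\in\{x_r,x_r+1\}.$$

Add to each $T_j$ with $j\ne r$ an independent variable with density $\eta e^{-2\eta|s|}$. The resulting vector has the transform
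$$\Psi(z)\prod_{j\ne r}\frac{4\eta^2}{4\eta^2-z_j^2},\qquad\text{where }|4\eta^2-z_j^2|\ge\eta^2+\theta_j^2.$$
Use (5.2) with $\mathcal J=\{1\}$. Summing over $k_r$ first shows that $\sum_kb(k)\prod_{j\ne r}(1+k_j^2)^{-1}\le K$. By (5.4) and Fourier inversion, this vector has a continuous density $f$ with
$$f(y)\le K\pi_xe^{-a\cdot(y-x)}\qquad(y\in\mathbb R^d).$$

Now condition on the boundary terms $(W_s)_{s\in J}$. On $F_l$, the variable $T_r$ lies in a fixed interval $\mathcal I$ of length $h$, whose points are within $\Gamma+1$ of $\lambda_r$. Also $\sum_{j\ne r}|\lambda_j-T_j|\le\Gamma$. The conditional probability of $F_l$ is therefore at most
$$e^{2\eta\Gamma}E_T\Big[\mathbb 1(T_r\in\mathcal I)\prod_{j\ne r}e^{-2\eta|\lambda_j-T_j|}\Big]=\eta^{1-d}e^{2\eta\Gamma}\int_{\mathcal I}f\big(\lambda+(s-\lambda_r)e_r\big)\,ds,$$
where $E_T$ integrates over $T$ only. The right-hand side is at most $Khe^{3\eta\Gamma}w_\lambda(x)$. Taking expectations completes the proof. ∎

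**Lemma 5.4.** *Let $\Sigma_C$ be singular. After relabelling, choose $v$ with $\Sigma_Cv=0$ and $v_1=1$. If $L\to\infty$ through integers and the possibly random vectors $\lambda=\lambda^{(L)}$ satisfy $\lambda=L\mathbf 1+O_P(\sqrt L)$, then*
$$v\cdot(N(\lambda)-\lambda)=o_P(\sqrt L).$$

*Proof.* Put $\widetilde N_j(s)=N_j(s)-s$. Since $v\cdot(W-\mathbf 1)=0$ a.s.,
$$\sum_jv_j\widetilde N_j(S_{L,j})=v\cdot(L\mathbf 1-S_L)=0\quad\text{a.s.}$$
Both $\lambda_j$ and $S_{L,j}$ equal $L+O_P(\sqrt L)$. For each fixed $R$, Doob's inequality shows that the oscillation of $\widetilde N_j$ on $[L-R\sqrt L,L+R\sqrt L]$ is $O_P(L^{1/4})$. Hence $\widetilde N_j(\lambda_j)-\widetilde N_j(S_{L,j})=o_P(\sqrt L)$ for every $j$, and the claim follows. ∎
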